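# Recovery of a Lévy path in the Skorokhod metric from noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the whole path of a Lévy process can be recovered from noisy observations at times $0,\Delta_n,\dots,n\Delta_n$, where $\Delta_n\to0$ and $n\Delta_n\ge1$. The loss is the Skorokhod $J_1$ distance on $[0,n\Delta_n]$, so that no large jump may be missed, split or merged with another. Suppose that the noise is i.i.d. Gaussian and that the Lévy measure has a positive continuous density on the positive half line. We prove that a consistent affine estimator exists if and only if $n^2\Delta_n^3\log(1/\Delta_n)\to0$, and that a consistent estimator of any kind exists if and only if $n\Delta_n^2\log(1/\Delta_n)\to0$. Under the latter condition, and for Lévy densities of order $|x|^{-1-\alpha}$ near the origin, we find the optimal rate, including logarithms. It is attained by a non-linear version of pre-averaging which requires only the noise level.

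*Keywords:* Lévy process, microstructure noise, optimal rate, pre-averaging, Skorokhod metric.

*AMS subject classifications:* primary, 60G51, 62G20; secondary, 62M20.

## 1 Introduction

Consider a univariate Lévy process with triplet $(a,\sigma^2,\nu)$, $\sigma\ge0$, that is

$$X_t=at+\sigma B_t+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\bar\mu)(du,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(du,dx),\tag{1.1}$$

where $B$ is a Brownian motion and $\mu$ is a Poisson random measure with intensity $\bar\mu(du,dx)=du\,\nu(dx)$. The data are

$$Z_i=X_{i\Delta_n}+V_i,\qquad i=0,\dots,n,$$

with i.i.d. noise variables $V_i$ independent of $X$. Throughout, $\Delta_n\to0$, the horizon $k_n=n\Delta_n$ is at least one, and $L_n=\log(1/\Delta_n)$.

Without noise, the tail integral $U(y)=\nu([y,\infty))$ can be estimated by counting large increments; see Bücher and Vetter (2013) and Nickl et al. (2016). The pre-averaging method of Jacod et al. (2009) does not extend this to noisy data, since it distorts the size of a jump by a factor depending on its position. Vetter (2013) removed the distortion by using short averaging windows separated by long gaps. For smooth Lévy densities on $(0,\infty)$ he obtained the same limit theorem as without noise, provided that $k_n\to\infty$ and $n\Delta_n^{1+\eta/2}\to0$ for some $\eta<1$.

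The quantities which Vetter counts are the jumps of a step function built linearly from the data. His theorem says that their frequencies are right. We ask when the individual jumps are right, and indeed the whole path. The appropriate loss is the Skorokhod distance

$$d(f,g)=\inf_\lambda\ \max\big(\|\lambda-\mathrm{id}\|,\ \|f\circ\lambda-g\|\big),$$

where $\lambda$ runs over the increasing homeomorphisms of $[0,k_n]$ and $\|\cdot\|$ is the uniform norm. Write $\delta f(t)=f(t)-f(t-)$. If $d(f,g)<\varepsilon$, then some $\lambda$ satisfies

$$|\lambda(t)-t|<\varepsilon,\qquad|f(\lambda(t))-g(t)|<\varepsilon,\qquad|\delta f(\lambda(t))-\delta g(t)|<2\varepsilon\quad\text{for all }t.\tag{1.2}$$

Thus the large jumps of the two paths are matched in time, size and order.

We call an estimator $\check X$ *consistent* if $d(\check X,X)\to0$ in probability. It is *affine* if

$$\check X_t=q(t)+\sum_{i=0}^nq_i(t)Z_i\tag{1.3}$$

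for non-random càdlàg functions $q,q_0,\dots,q_n$ depending on $n$. For Gaussian noise we prove three results. Their positive parts hold for sub-Gaussian noise, and their negative parts hold even if the triplet is known.

1. If $\nu\ne0$, a consistent affine estimator exists if and only if $k_n^2\Delta_nL_n\to0$. Vetter's windows, suitably tuned, reach this threshold.
2. If $\nu$ has a density bounded away from zero on some interval $[r,4r]$, $r>0$, a consistent estimator exists if and only if $k_n\Delta_nL_n\to0$.
3. If $k_n\Delta_nL_n\to0$ and the Lévy density is of order $|x|^{-1-\alpha}$ near zero, $0<\alpha<2$, in the sense of Assumption 3.2, the optimal rate is

$$r_n=\max\Big\{(k_n\Delta_nL_n)^{1/(2+2\alpha)},\ (\Delta_nL_n)^{1/3},\ (\sigma^2\Delta_nL_n^2)^{1/4}\Big\}.\tag{1.4}$$

The closest earlier result known to us is due to Boysen et al. (2009). They prove Skorokhod consistency of jump-penalised least squares for a fixed càdlàg regression function on a fixed interval. We are not aware of optimal rates in this metric for paths with infinitely many jumps, nor of thresholds for a growing horizon. Fan and Wang (2007) and Lee and Mykland (2012) locate jumps in noisy prices, while González Cázares and Ivanovs (2021) recover the Brownian and jump parts of a Lévy path from data without noise. That moving averages are incompatible with the $J_1$ topology is familiar from Avram and Taqqu (1992).

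Section 2 introduces the estimators. Section 3 contains the results, their proofs and a discussion.

## 2 Linear and non-linear pre-averaging

From now on we mostly drop the index $n$. For an integer $m\le n/4$ we divide $[0,k]$ into the blocks

$$I_j^m=[(j-1)m\Delta,\,jm\Delta),\qquad j=1,\dots,\lfloor n/m\rfloor,$$

the last of which is extended up to and including $k$. Let $\bar Z(i,m)=m^{-1}(Z_i+\dots+Z_{i+m-1})$.

For $m\le l\le n/4$, the linear estimator is

$$\widetilde X^{l,m}_t=\bar Z((j-1)l,m),\qquad t\in I^l_j.$$

Up to the indexing of the blocks, its jumps are the statistics of Vetter (2013). It works if no large jump of $X$ falls into an averaging window and no two fall into the same block. The first requirement calls for long blocks and the second for short ones.

This conflict disappears if the data decide which averages to use. Set $\bar Z_j=\bar Z((j-1)m,m)$ and

$$\widehat X^m_t=\bar Z_{j^*},\qquad t\in I^m_j,$$

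where $j^*\in\{j-1,j+1\}$ minimises $|\bar Z_{j^*}-\bar Z_j|$. Ties go to the left, and the first and last block use their only neighbour. If $I_j^m$ contains an isolated jump, neither neighbour is distorted. If it does not, it has an undistorted neighbour at the same level. Choosing between one-sided fits is an old device in edge-preserving smoothing and in numerical analysis; see McDonald and Owen (1986) and Harten et al. (1987).

We select $m$ by the method of Lepskii (1990). With $\tau$ denoting the noise level, let

$$v_m=3\tau\sqrt{(\log n)/m}.$$

Let $\hat m$ be the largest $m\le n/4$ such that $d(\widehat X^m,\widehat X^{m'})\le8v_{m'}$ for all $m'\le m$. The final estimator is $\widehat X=\widehat X^{\hat m}$.

Errors will be expressed through the usual càdlàg modulus; see Section 12 of Billingsley (1999). For $\ell<k$, let $\omega(f,\ell)$ be the infimum, over all partitions $0=t_0<\dots<t_p=k$ with $t_i-t_{i-1}>\ell$, of the largest oscillation of $f$ on the intervals $[t_0,t_1),\dots,[t_{p-1},t_p]$.

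## 3 The asymptotic theory

We use two conditions on the noise, the second of which implies the first.

**Assumption 3.1** *For some fixed $\tau>0$:*

*(S) $\mathbb E[e^{uV_0}]\le e^{\tau^2u^2/2}$ for all real $u$;*

*(G) $V_0$ is normal with mean zero and variance $\tau^2$.*

The next assumption is needed for the rate only. It allows both one-sided and two-sided jumps.

**Assumption 3.2** *There are $\alpha\in(0,2)$ and $x_0,c_0,K_0>0$ such that $\nu$ has a density $s$ on $\{0<|x|\le x_0\}$, with $s(x)\le K_0|x|^{-1-\alpha}$ on this set and $s(x)\ge c_0x^{-1-\alpha}$ on $(0,x_0]$.*

Below, $c$ and $K$ denote positive constants which do not depend on $n$ and may change from line to line. We write $\bar\nu(x)=\nu(\{y:|y|>x\})$.

We begin with pathwise error bounds. Let

$$b_m=m\Delta+4\,\omega(X,3m\Delta),$$

and let $o_{l,m}$ be the largest oscillation of $X$ over one of the windows $[(j-1)l\Delta,((j-1)l+m-1)\Delta]$.

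**Lemma 3.3** *Under (S), the following hold with probability tending to one, simultaneously for all $m\le l\le n/4$:*

*(a) $d(\widetilde X^{l,m},X)\le l\Delta+2\,\omega(X,3l\Delta)+o_{l,m}+v_m$;*

*(b) $d(\widehat X^m,X)\le b_m+3v_m$;*

*(c) $d(\widehat X,X)\le12v_m$ whenever $b_m\le v_m$.*

**Proof.** Outside an event of probability at most $2(n+1)^2n^{-9/2}$, every average of $m$ consecutive noise variables is bounded by $v_m$, for every $m$. We work outside this event.

For (b), fix $w>\omega(X,3m\Delta)$. Choose a partition whose intervals are longer than $3m\Delta$ and on which $X$ oscillates by at most $w$. Let $f$ be the step function which equals $f_i=X_{t_{i-1}}$ on the $i$th interval, so that $\|f-X\|\le w$. Put $e=w+v_m$.

Call a block clean if it is contained in one interval of the partition. If this is the $i$th interval, then $|\bar Z_j-f_i|\le e$. Every interval contains at least two consecutive blocks. Hence a clean block has a clean neighbour in the same interval, which gives $|\bar Z_{j^*}-\bar Z_j|\le2e$ and $|\bar Z_{j^*}-f_i|\le3e$.

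Any other block contains exactly one point $t_i$ in its interior, and its neighbours lie in the $i$th and the $(i+1)$th interval. So $\bar Z_{j^*}$ is within $e$ of $f_i$ or of $f_{i+1}$. Move $t_i$ to the right end of the block in the first case and to the left end in the second. Let $\lambda$ be the piecewise linear time change taking the moved points to the original ones. Then $\|\lambda-\mathrm{id}\|\le m\Delta$ and $\|f\circ\lambda-\widehat X^m\|\le3e$, which yields (b).

For (a), define $w$ and $f$ in the same way with $l$ in place of $m$, and round every interior $t_i$ up to a multiple of $l\Delta$. Then $f\circ\lambda$ equals $f((j-1)l\Delta)$ on $I^l_j$. This value is within $w+o_{l,m}+v_m$ of $\widetilde X^{l,m}$ on that block.

For (c), note that $b_m$ increases and $v_m$ decreases in $m$. If $b_m\le v_m$, then (b) gives $d(\widehat X^{m'},X)\le4v_{m'}$ for all $m'\le m$. Therefore $\hat m\ge m$, and $d(\widehat X,X)\le8v_m+4v_m$. $\square$

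The modulus is controlled by a standard argument with exit times, as in Section 3.8 of Ethier and Kurtz (1986). For $0<\varepsilon\le1$ let

$$h(\varepsilon)=\int\big(1\wedge x^2/\varepsilon^2\big)\,\nu(dx),\qquad a_\varepsilon=a-\int_{\varepsilon<|x|\le1}x\,\nu(dx).$$

**Lemma 3.4** *Let $\ell=\ell_n\to0$ and $\varepsilon=\varepsilon_n\in(0,1]$. There is an absolute constant $K$ such that*

$$P\Big(\omega(X,\ell)>4\varepsilon+2\ell|a_\varepsilon|+K\sigma\sqrt{\ell\log(k/\ell)}\Big)\le\big(3+4kh(\varepsilon)\big)\,\ell\,h(\varepsilon)+o(1).$$

*In particular, $\omega(X,\ell)\to0$ in probability if $k\ell\to0$.*

**Proof.** Write $X_t=a_\varepsilon t+\sigma B_t+Y_t$, where $Y$ consists of the jumps larger than $\varepsilon$ in absolute value and of the compensated remaining jumps. We may assume $h=h(\varepsilon)>0$. Kolmogorov's inequality for the small jumps gives

$$P\big(\sup_{u\le t}|Y_u|\ge\varepsilon\big)\le th.\tag{3.1}$$

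Set $T_0=0$ and $T_{i+1}=\inf\{t>T_i:|Y_t-Y_{T_i}|>\varepsilon\}$. The gaps $T_{i+1}-T_i$ are i.i.d., and $\mathbb E[T_1\wedge(2h)^{-1}]\ge(4h)^{-1}$ by (3.1). Wald's identity shows that the expected number of $i\ge0$ with $T_i\le k$ is at most $2+4kh$.

Consequently, outside an event of probability $(3+4kh)\ell h$, every gap starting in $[0,k]$ exceeds $\ell$, and $Y$ stays within $\varepsilon$ of $Y_{k-\ell}$ on $[k-\ell,k]$. Almost surely there is no jump at $k-\ell$. The points $T_i<k-\ell$ then define a partition with intervals longer than $\ell$, on which $Y$ oscillates by at most $4\varepsilon$.

Refine it so that all lengths lie in $(\ell,2\ell]$. On each interval the drift varies by at most $2\ell|a_\varepsilon|$. By the reflection principle and a union bound, with probability tending to one $B$ oscillates by at most $K\sqrt{\ell\log(k/\ell)}$ on all intervals of length $2\ell$. The last assertion follows by keeping $\varepsilon$ fixed. $\square$

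We can now determine the reach of linear methods.

**Theorem 3.5** *(i) Assume (S) and $k^2\Delta L\to0$. Then there are $l=l_n$ and $m=m_n$ such that $\widetilde X^{l,m}$ is consistent for every Lévy process.*

*(ii) Assume (G) and $\nu\ne0$. If some affine estimator is consistent, then $k^2\Delta L\to0$.*

**Proof.** For (i), put $\theta=k^2\Delta L$, $m=\lceil L\theta^{-1/3}\rceil$ and $l=\lceil km\theta^{-1/3}\rceil$. Since $\log n\le2L$ eventually, we have $v_m\to0$. Moreover $km/l\to0$ and $kl\Delta\to0$.

For fixed $\varepsilon$ and small $t$, (3.1) and Kolmogorov's inequality for $B$ give $P(\sup_{u\le t}|X_u|>3\varepsilon)\le K_\varepsilon t$. Hence

$$P(o_{l,m}>6\varepsilon)\le K_\varepsilon(n/l)\,m\Delta=K_\varepsilon km/l\to0.$$

Lemmas 3.3(a) and 3.4 complete the proof of (i).

For (ii), let $\check X$ be as in (1.3), and choose $\varepsilon=\varepsilon_n\to0$ with $P(d(\check X,X)<\varepsilon)\to1$. Suppose that $k^2\Delta L\ge c$ along a subsequence, to which we pass. Then $k\to\infty$. Changing signs if necessary, fix $z>0$ such that $F=[z,2z]$ has positive $\nu$-measure. We use repeatedly that the oscillation of $X$ over $[t-2\varepsilon,t+2\varepsilon]\cap[0,k]$ tends to zero in probability, for any times $t$ chosen independently of $X$.

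The response of the estimator at time $t$ to a unit jump at time $u\in(0,k]$ is

$$G_t(u)=\sum_{i:\,i\Delta\ge u}q_i(t).$$

It is constant in $u$ on each *tick* $((i-1)\Delta,i\Delta]$.

*Step 1: inserting jumps.* Let $p\in\{1,2\}$, and let $\Gamma\subset(0,k]^p$ have Lebesgue measure $|\Gamma|\ge c$. For $p=2$ suppose also that $0<u_2-u_1\le1$ on $\Gamma$. Draw $(u_i)_{i\le p}$ uniformly from $\Gamma$ and sizes $x_i$ from the normalised restriction of $\nu$ to $F$, independently of each other and of $(X,V)$. Put

$$X^+=X+\sum_ix_i1_{[u_i,k]},\qquad\check X^+_t=\check X_t+\sum_ix_iG_t(u_i).$$

Then $\check X^+$ is the estimator computed from $X^+$ with the same noise.

By the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4), the law of $X^+$ has density $Q/\mathbb E[Q]$ with respect to that of $X$. Here $Q$ counts the $p$-tuples of jumps with times in $\Gamma$ and sizes in $F$. The same formula gives $\mathbb E[Q]=\nu(F)^p|\Gamma|$ and $\mathrm{Var}(Q)\le K\,\mathbb E[Q]$, because for $p=2$ the sections of $\Gamma$ have length at most one. The density is therefore bounded in $L^2$, and the Cauchy–Schwarz inequality yields

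$$P\big(d(\check X^+,X^+)<\varepsilon\big)\to1.\tag{3.2}$$

*Step 2: few positions distort a jump.* Let $E$ be the set of those $u$ for which, at some time $t=t(u)$, the distance from $G_t(u)$ to $\{0,1\}$ exceeds $1/8$. It is a union of ticks, and we take $t(u)$ constant on each. We claim that

$$|E|\to0.\tag{3.3}$$

Otherwise apply Step 1 along a subsequence, with $p=1$ and $\Gamma=E$. At $t=t(u_1)$, (1.2) shows that $\check X_t=X_t+o_P(1)$, and that $\check X^+_t$ is within $o_P(1)$ of $\{X_t,X_t+x_1\}$. So $G_t(u_1)$ is within $o_P(1)$ of $\{0,1\}$, which contradicts the definition of $E$.

*Step 3: close jumps must be told apart.* Let $\ell=\Delta\lceil1/(k\Delta)\rceil$, so that $\ell\to0$ and $k\ell\ge1$. Consider the $N=\lfloor k/\ell\rfloor$ cells $((j-1)\ell,j\ell]$. Call a cell *separating* if it contains points $u,u'\notin E$ such that, for some $t$, the values $G_t(u)$ and $G_t(u')$ are within $1/8$ of different elements of $\{0,1\}$. We claim that eventually at least $N/2$ cells are separating.

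Otherwise let $\Gamma$ consist of the pairs $u_1<u_2$ outside $E$ which lie in a common non-separating cell. Along a subsequence, $|\Gamma|\ge N\ell^2/4-\ell|E|\ge c$, so Step 1 applies. Since $X^+_{u_1}=X_{u_1}+x_1$, (3.2) provides, with probability tending to one, a time $t$ with

$$|t-u_1|<\varepsilon,\qquad|\check X^+_t-X_{u_1}-x_1|<\varepsilon.$$

Also $\check X_t=X_{u_1}+o_P(1)$, uniformly over $|t-u_1|<\varepsilon$. It follows that

$$x_1G_t(u_1)+x_2G_t(u_2)=x_1+o_P(1).$$

But the left hand side is within $(x_1+x_2)/8\le z/2$ of $\{0,x_1+x_2\}$, whereas $x_1$ has distance at least $z$ from this set. This proves the claim.

A single tick cannot be separating. Hence eventually $k\Delta<1$, $\ell\le2/k$ and $N\ge k^2/3\ge c/(\Delta L)$.

*Step 4: sharp transitions let the noise through.* In the $j$th cell, if it is separating, we may take $u<u'$ such that all ticks strictly between theirs belong to $E$. Call the corresponding time $t_j$, and set $A_j=\{i:u\le i\Delta<u'\}$. The sets $A_j$ are disjoint, and

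$$\Big|\sum_{i\in A_j}q_i(t_j)\Big|\ge\frac34,\qquad\sum_j(\#A_j-1)\le\frac{|E|}\Delta.$$

Thus at least $N/4$ of them have at most $M=1+4|E|/(N\Delta)$ elements, and we keep only these. By (3.3) and Step 3, $M=o(L)$.

Write $\mathbf q(t)=(q_0(t),\dots,q_n(t))$, and let $|\cdot|_2$ be the Euclidean norm. For any non-random times $t$ we have $\check X_t-X_t\to0$ in probability. Given $X$, this difference is normal with variance $\tau^2|\mathbf q(t)|_2^2$. So eventually $|\mathbf q(t)|_2\le1$ for all $t$.

If $|\mathbf q(t_j)-\mathbf q(t_{j'})|_2\le1/(4\sqrt M)$, then $|\sum_{i\in A_{j'}}q_i(t_j)|\ge1/2$, and therefore $\sum_{i\in A_{j'}}q_i(t_j)^2\ge1/(4M)$. For given $j$, this can happen for at most $4M$ indices $j'$. Hence there is a set of at least $N/(16M)$ times whose vectors $\mathbf q(t)$ have mutual distances larger than $1/(4\sqrt M)$.

Let $\mathcal T$ consist of those times $t$ in this set for which $X$ oscillates by at most one on $[t-\varepsilon,t+\varepsilon]\cap[0,k]$. By Markov's inequality, $\mathcal T$ contains at least half of the set with probability tending to one, and then $\log\#\mathcal T\ge cL$. On the event $d(\check X,X)<\varepsilon$ we have $|\check X_t-X_t|\le2$ for all $t\in\mathcal T$.

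Condition on $X$, and put $\zeta_t=\sum_iq_i(t)V_i$. By the inequality of Anderson (1955), shifting a centred normal vector cannot increase the probability of a symmetric convex set. So the conditional probability of the last event is at most $P(\max_{\mathcal T}|\zeta_t|\le2\mid X)$.

Sudakov's minoration (Ledoux and Talagrand, 1991, Theorem 3.18) states that the expected maximum of $p$ centred jointly normal variables with mutual $L^2$ distances at least $\rho$ is at least $c\rho\sqrt{\log p}$. Hence $\max_{\mathcal T}\zeta_t$ has conditional mean at least $c\sqrt{L/M}\to\infty$. Its conditional variance is at most $\tau^2$, by the Gaussian Poincaré inequality. Therefore $P(d(\check X,X)<\varepsilon)\to0$, a contradiction. $\square$

For arbitrary estimators we use the familiar Bayesian device of drawing twice from the posterior. Let $\mathcal G$ be a $\sigma$-field, possibly on an extended probability space, with respect to which the data are measurable. We call $X'$ a *replica* of $X$ if $X$ and $X'$ are conditionally i.i.d. given $\mathcal G$.

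**Lemma 3.6** *(a) Every estimator $\check X$ and every replica $X'$ satisfy*

$$P(d(\check X,X)\le\varepsilon)^2\le P(d(X,X')\le2\varepsilon).$$

*(b) Let $H\in\{0,1\}$ with $P(H=1)=\pi\le1/2$. Given $H$, let an observation have law $P_H$, where the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_1\|P_0)\le\kappa$. If $H'$ is a conditionally independent copy of $H$ given the observation, then*

$$P(H=1,H'=0)\ge c\min(\pi,e^{-2\kappa})$$

*with an absolute constant $c$.*

**Proof.** By Jensen's inequality, the left hand side in (a) is at most $\mathbb E[P(d(\check X,X)\le\varepsilon\mid\mathcal G)^2]$. This is the probability that both $X$ and $X'$ are within $\varepsilon$ of $\check X$.

For (b), let $R=dP_1/dP_0$. We have $\mathbb E_1[(\log R)^+]\le\kappa+\mathbb E_1[1/R]\le\kappa+1$, and so $P_1(R\le e^{2\kappa+2})\ge1/2$. Therefore

$$P(H=1,H'=0)=\pi\,\mathbb E_1\Big[\Big(1+\frac{\pi R}{1-\pi}\Big)^{-1}\Big]\ge\frac{\pi}{2(1+2\pi e^{2\kappa+2})}.\qquad\square$$

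The next lemma shows that two close jumps can be mistaken for one. Such pairs are much rarer than single jumps, so they remain hidden even when the likelihood ratio in their favour is large. This is the source of the logarithm in the threshold.

**Lemma 3.7** *Assume (G). Let $r>0$, let $\ell\le k$ be a multiple of $\Delta$, and let $0<g\le\ell/5$. Suppose that $\nu(dx)\ge(r\ell)^{-1}dx$ on $[r,4r]$ and that*

$$9r^2(g/\Delta+1)/\tau^2\le\log(\ell/g).\tag{3.4}$$

*Then $X=Y+J$ has a replica $X'=Y+J'$ with the following properties. The processes $J,J'$ are step processes with jumps in $[r,4r]$. The process $Y$ is a Lévy process independent of $(J,J')$, whose Lévy measure agrees with $\nu$ outside $[r,4r]$. With probability at least $1-\exp(-ckg/\ell^2)$, one of the cells $((j-1)\ell,j\ell]$ is split. This means that $J$ has exactly two jumps in the cell and $J'$ has exactly one, and that all three lie in an interval of length $g$ starting in the middle fifth of the cell.*

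**Proof.** Write $X=Y+J$, where $J$ is a compound Poisson process, independent of $Y$, with Lévy density $(r\ell)^{-1}1_{[r,4r]}$. We distinguish two types of cells.

- Type 0: $J$ has exactly one jump in the cell, at a time $t$ in the middle fifth and of size $S\in[3r,4r]$.
- Type 1: $J$ has exactly two jumps in the cell, the first at a time $t$ in the middle fifth and the second in $(t,t+g]$, with total size $S\in[3r,4r]$.

The densities of $(t,S)$ on these two events are

$$\frac{e^{-3}}{r\ell}\qquad\text{and}\qquad\frac{e^{-3}g(S-2r)}{(r\ell)^2}.$$

So a cell is of one of the two types with probability at least $e^{-3}/5$. Given this and $(t,S)$, it is of type 1 with a probability $\pi\in[g/(2\ell),1/2]$.

Let $\mathcal G$ reveal the data, the process $Y$, the set of cells which are of one of the two types, the pair $(t,S)$ for each of them, and the jumps of $J$ everywhere else. The increment of $J$ over every cell is then known. Apart from the revealed jumps, the information about the $j$th cell consists of the variables $J_{i\Delta}-J_{(j-1)\ell}+V_i$ with $i\Delta$ in that cell. These collections are i.i.d. across cells and independent of $Y$. Hence the replica has the form $Y+J'$, the pair $(J,J')$ is independent of $Y$, and its restrictions to the cells are i.i.d.

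Given $(t,S)$, a path of type 1 differs from the path of type 0 at no more than $g/\Delta+1$ sampling times, and by at most $3r$. By convexity of the Kullback–Leibler divergence, we may take $2\kappa$ to be the left hand side of (3.4). Lemma 3.6(b) shows that each of the $\lfloor k/\ell\rfloor$ cells is split with probability at least $cg/\ell$. $\square$

**Theorem 3.8** *(i) Assume (S) and $k\Delta L\to0$. Then $\widehat X$ is consistent for every Lévy process.*

*(ii) Assume (G), and suppose that $\nu$ dominates a positive multiple of Lebesgue measure on $[r,4r]$ for some $r>0$. If some estimator is consistent, then $k\Delta L\to0$.*

**Proof.** For (i), fix $\varepsilon>0$ and let $m=\lceil9\tau^2\varepsilon^{-2}\log n\rceil$. Eventually $\varepsilon/2\le v_m\le\varepsilon$. Since $km\Delta\to0$, Lemma 3.4 gives $b_m\to0$ in probability. By Lemma 3.3(c), $P(d(\widehat X,X)\le12\varepsilon)\to1$.

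For (ii), suppose that $k\Delta L\ge c$ along a subsequence, so that $k\to\infty$. Apply Lemma 3.7 with $\ell$ converging to a sufficiently large constant and with $g=c_1\Delta L$. For small $c_1$, the left hand side of (3.4) is at most $L/2+K$, while the right hand side is $L(1+o(1))$. So a split cell exists with probability bounded away from zero. Consider the first one, and let $t$ be the time of its first jump.

Let $\varepsilon\to0$, and suppose that $d(X,X')\le2\varepsilon$. By (1.2), the two jumps of $J$ are matched with two distinct jumps of $X'$ in $[t-3\varepsilon,t+g+3\varepsilon]$, both larger than $r/2$. One of them must be a jump of $Y$. As $Y$ is independent of $(J,J')$, this has probability at most $(g+6\varepsilon)\bar\nu(r/2)\to0$.

Thus $P(d(X,X')\le2\varepsilon)$ stays away from one for every null sequence $\varepsilon$. Lemma 3.6(a) rules out consistency. $\square$

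For the rate there is an additional difficulty. If $\alpha>1$, a time change of size $r_n$ can move past many jumps of size $r_n$, and so it might conceal a split cell by matching the wrong jumps. We will show that the sizes of the surrounding jumps prevent this.

**Theorem 3.9** *Suppose that Assumption 3.2 holds and that $k\Delta L\to0$, and let $r_n$ be as in (1.4).*

*(i) Under (S), $d(\widehat X,X)=O_P(r_n)$.*

*(ii) Under (G), every estimator $\check X$ satisfies $P(d(\check X,X)\le\varepsilon_n)\to0$ whenever $\varepsilon_n/r_n\to0$.*

**Proof.** Note that $r_n\to0$ and that eventually $L\le\log n\le2L$.

For (i), fix $M\ge1$, and put $m=\lceil9\tau^2(Mr_n)^{-2}\log n\rceil$ and $\ell=3m\Delta$. Eventually $Mr_n/2\le v_m\le Mr_n$. The three terms in (1.4) give

$$k\ell\le KM^{-2}r_n^{2\alpha},\qquad\ell\le KM^{-2}r_n,\qquad\sigma^2\ell L\le KM^{-2}r_n^2,$$

with $K$ independent of $M$.

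Assumption 3.2 implies $h(r_n)\le Kr_n^{-\alpha}$. Moreover $|a_{r_n}|\le K$ if $\alpha<1$, and $|a_{r_n}|\le Kr_n^{-\alpha}$ if $\alpha\ge1$. In both cases $\ell|a_{r_n}|\le Kr_n$. Lemma 3.4 with $\varepsilon=r_n$ now shows that $b_m\le Kr_n$ outside an event of probability $KM^{-2}+o(1)$. For large $M$ this implies $b_m\le v_m$, and Lemma 3.3(c) gives

$$\limsup_{n\to\infty}P\big(d(\widehat X,X)>12Mr_n\big)\le KM^{-2}.$$

For (ii), we may pass to a subsequence along which the same term attains the maximum in (1.4). Choose $\gamma=\gamma_n\to\infty$ with $\gamma\le\log L$, growing so slowly that

$$r=r_n\gamma^{-2/\alpha}\qquad\text{and}\qquad\varepsilon=r\gamma^{-2}$$

satisfy $\varepsilon\ge\varepsilon_n$. Let $\ell$ be the smallest multiple of $\Delta$ which is at least $\gamma r^\alpha$. For large $n$ we have $s\ge(r\ell)^{-1}$ on $[r,4r]$.

By Lemma 3.6(a), it suffices to construct a replica with $P(d(X,X')\le2\varepsilon)\to0$. On this event there is a time change $\lambda$ such that, for all $u$,

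$$|\lambda(u)-u|<3\varepsilon,\qquad|X_{\lambda(u)}-X'_u|<3\varepsilon,\qquad|\delta X_{\lambda(u)}-\delta X'_u|<6\varepsilon.\tag{3.5}$$

*Case 1: $r_n=(k\Delta L)^{1/(2+2\alpha)}$.* Put $g=\Delta L/r_n^2=r_n^{2\alpha}/k$. Then

$$\frac\ell g\sim\frac{kr_n^{-\alpha}}\gamma\ge\frac{(\Delta L)^{-\alpha/(2+2\alpha)}}\gamma,\qquad\frac{kg}{\ell^2}\sim\gamma^2.$$

The left hand side of (3.4) is $o(L)$ and the right hand side is at least $cL$. By Lemma 3.7, a split cell exists with probability tending to one. We condition on $(J,J')$ and consider the first such cell. The jumps of absolute size larger than $4r$ are common to $X$ and $X'$. They still form a Poisson process with intensity $du\,\nu(dx)$.

Let $W$ be the first or the last fifth of the cell, and let $t_0$ be its midpoint. We claim that, with probability tending to one, every $\lambda$ satisfying (3.5) has a fixed point in $W$.

With probability at least $1-e^{-c\gamma}$, the interval $W$ contains a jump of absolute size larger than $8r$. Suppose that this is so and that $\lambda$ has no fixed point in $W$. Let $I\supset W$ be the corresponding connected component of $\{u:\lambda(u)\ne u\}$. Its endpoints are fixed, so $\lambda(I)=I$. Put $x_1=x_0/2$. There are two possibilities.

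First, $I$ may contain a jump of absolute size larger than $x_1$. Then it contains one, at time $u$ say, with no other such jump between $t_0$ and $u$. By (3.5), there is a different jump within time $3\varepsilon$ of $u$, namely at $\lambda(u)$, of absolute size larger than $x_1/2$. By the Mecke formula, such a configuration exists with probability at most

$$6\varepsilon\,\bar\nu(x_1/2)\int_{\mathbb R}\bar\nu(x_1)e^{-\bar\nu(x_1)|u-t_0|}\,du\le K\varepsilon.$$

Second, the jump in $I$ of largest absolute size may have a size $x$ with $8r<|x|\le x_1$. Let $u$ be its time. Then $v=\lambda(u)\in I$ is a different jump time, and its size $y$ satisfies $|x|-6\varepsilon\le|y|\le|x|$. No jump larger than $|x|$ in absolute value lies between $t_0$ and $u$, or between $t_0$ and $v$. We have

$$\iint_{\mathbb R^2}e^{-\bar\nu(|x|)\max(|u-t_0|,|v-t_0|)}\,du\,dv=\frac8{\bar\nu(|x|)^2},$$

and $\bar\nu(|x|)\ge c|x|^{-\alpha}$ for $|x|\le x_1$. The Mecke formula and Assumption 3.2 therefore bound the probability of such a configuration by

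$$\int_{8r<|x|\le x_1}\frac{8\,\nu(\{y:|x|-6\varepsilon\le|y|\le|x|\})}{\bar\nu(|x|)^2}\,\nu(dx)\le K\varepsilon\int_{8r}^\infty\frac{dx}{x^2}\le\frac K{\gamma^2}.$$

Neither configuration refers to $\lambda$, so the claim is proved.

Now let $t_-$ and $t_+$ be fixed points in the first and the last fifth of the cell. Almost surely, in $(t_-,t_+]$ the path $X$ has exactly one more jump of absolute size at least $r$ than $X'$. By (3.5), $\lambda^{-1}$ maps these jumps of $X$ injectively to jumps of $X'$ in the same interval, of absolute size larger than $r-6\varepsilon$. Hence $Y$ has a jump in the cell whose absolute size lies in $(r-6\varepsilon,r)$. This has probability at most $K\ell\varepsilon r^{-1-\alpha}\le K/\gamma\to0$.

*Case 2: $r_n=(\Delta L)^{1/3}$.* Since $k\ge1$, this forces $\alpha\le1/2$, and so $\ell/r\to\infty$. We use the decomposition $X=Y+J$ and the cells from the proof of Lemma 3.7, but different types.

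Place $2\lfloor\ell/(10r)\rfloor$ consecutive intervals of length $r$ in the middle fifth of a cell. Let $A$ be the union of the first, the third, and so on. The cell is of type $H\in\{0,1\}$ if $J$ has exactly one jump in it, at time $t+Hr$ for some $t\in A$. With probability at least $c$ it is of one of these types. Given this, $t$ and the size of the jump, both types are equally likely.

Reveal the data, $Y$ and everything about $J$ except the types. As before, $(J,J')$ is independent of $Y$ and i.i.d. across cells. The divergence between the two types is at most

$$\kappa=8r^2(r/\Delta+1)/\tau^2=o(L).$$

There are at least $\Delta^{-\alpha/3+o(1)}$ cells. By Lemma 3.6(b), with probability tending to one there is a cell in which $J$ jumps only at $t+r$ and $J'$ only at $t$. Take the first one. If (3.5) holds, then $Y$ must have a jump larger than $r/2$ within time $3\varepsilon$ of $t+r$. This has probability at most $K\varepsilon r^{-\alpha}\to0$.

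*Case 3: $r_n=(\sigma^2\Delta L^2)^{1/4}$.* This forces $\sigma>0$ and $\alpha\le1$. Put $g=\Delta^{1/2}$ and $z=\Delta^{1/8}$, and take $\lfloor z^{-\alpha}\rfloor$ consecutive intervals of length $z^\alpha$ in $[0,1]$.

Call an interval good if it contains exactly one jump of absolute size larger than $z/2$, and if this jump exceeds $z$ in absolute value and lies in the middle third. The intervals are good independently, each with probability at least $c$. So with probability tending to one there are at least $cz^{-\alpha}$ good intervals. Denote their distinguished jump times by $t_j$, and condition on the jump measure $\mu$.

The windows $[t_j-g,t_j+g]$ are disjoint. Define

$$\phi_j(u)=(1-|u-t_j|/g)^+,\qquad\xi_j=B_{t_j}-\tfrac12(B_{t_j-g}+B_{t_j+g}).$$

As in Lévy's construction of Brownian motion, the $\xi_j$ are i.i.d. normal with variance $g/2$ and independent of $B-\sum_j\xi_j\phi_j$. Reveal the data, $\mu$, the latter process and all $|\xi_j|$. Only the signs of the $\xi_j$ remain unknown, and they affect disjoint sets of observations.

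We have $r^2/g=\sigma L\gamma^{-4/\alpha}$, which tends to infinity and is $o(L)$. Hence $P(r\le\sigma|\xi_j|\le2r)\ge\Delta^{o(1)}$. On this event the divergence between the two signs is at most $Kr^2g/\Delta=o(L)$. By Lemma 3.6(b) and independence, with probability tending to one there is a $j$ with

$$|X_{t_j}-X'_{t_j}|\ge2r.$$

The paths $X$ and $X'$ have the same jumps, and $\varepsilon=o(z)$, where $z\le z^\alpha$. So every $\lambda$ satisfying (3.5) fixes $t_j$. This gives $|X_{t_j}-X'_{t_j}|<3\varepsilon$, which is impossible for large $n$. $\square$

**Remark 3.10** The three terms in (1.4) correspond to the three cases of the proof: two jumps merge, a jump is misdated, or the Brownian part is misjudged. On the unit interval, with $\Delta_n=1/n$, the optimal rate is as follows.

| Regime | Rate |
|---|---|
| $\sigma=0$ and $\alpha\le1/2$ | $(\log n/n)^{1/3}$ |
| $\sigma>0$ and $\alpha\le1$ | $(\log^2n/n)^{1/4}$ |
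| all other cases | $(\log n/n)^{1/(2+2\alpha)}$ |

For $\alpha>1$ the small jumps are thus a greater obstacle than a Brownian component, and the exponent approaches $1/6$ as $\alpha\uparrow2$. $\square$

**Remark 3.11** Without noise, the proof of Lemma 3.3(a) with $l=m=1$ and Lemma 3.4 show that piecewise constant interpolation is consistent as soon as $k\Delta\to0$. Under Assumption 3.2 its error is then of order at most

$$(k\Delta)^{1/(2\alpha)}+\Delta+\sigma\sqrt{\Delta L}.$$

So the noise, which leaves the limit law in Vetter (2013) unchanged, does slow down the recovery of the path. In terms of the admissible horizon, it reduces $k=o(\Delta^{-1})$ by a logarithmic factor only, provided that non-linear estimators are allowed. Affine estimators stop at $k=o((\Delta L)^{-1/2})$. $\square$

**Remark 3.12** The exponent in Theorem 3.5, namely $n\Delta_n^{3/2}\to0$ up to a logarithm, is also the limiting exponent in Vetter's condition. The tunings differ, however, and our lower bounds concern the path rather than $U$, whose estimation tolerates occasional mistakes. In the other direction, (1.2) shows that on the event $d(\widehat X,X)<\varepsilon$,

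$$\#\{t:\delta X_t\ge y+2\varepsilon\}\le\#\{t:\delta\widehat X_t\ge y\}\le\#\{t:\delta X_t\ge y-2\varepsilon\}$$

simultaneously for all $y>2\varepsilon$. We have not determined the optimal constant in Theorem 3.9, nor the optimal rate within the class of affine estimators. $\square$

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176.

Avram, F. and Taqqu, M. S. (1992). Weak convergence of sums of moving averages in the α-stable domain of attraction. *Ann. Probab.*, 20(1):483–503.

Billingsley, P. (1999). *Convergence of Probability Measures*. Second edition. Wiley, New York.

Boysen, L., Kempe, A., Liebscher, V., Munk, A., and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.*, 37(1):157–183.

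Bücher, A. and Vetter, M. (2013). Nonparametric inference on Lévy measures and copulas. *Ann. Statist.*, 41(3):1485–1515.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley, New York.

Fan, J. and Wang, Y. (2007). Multi-scale jump and volatility analysis for high-frequency financial data. *J. Amer. Statist. Assoc.*, 102(480):1349–1362.

González Cázares, J. and Ivanovs, J. (2021). Recovering Brownian and jump parts from high-frequency observations of a Lévy process. *Bernoulli*, 27(4):2413–2436.

Harten, A., Engquist, B., Osher, S., and Chakravarthy, S. R. (1987). Uniformly high order accurate essentially non-oscillatory schemes, III. *J. Comput. Phys.*, 71(2):231–303.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.*, 119(7):2249–2276.

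Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lee, S. S. and Mykland, P. A. (2012). Jumps in equilibrium prices and market microstructure noise. *J. Econometrics*, 168(2):396–406.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35(3):454–466.

McDonald, J. A. and Owen, A. B. (1986). Smoothing with split linear fits. *Technometrics*, 28(3):195–208.

Nickl, R., Reiß, M., Söhl, J., and Trabs, M. (2016). High-frequency Donsker theorems for Lévy measures. *Probab. Theory Related Fields*, 164:61–108.

Vetter, M. (2013). Inference on the Lévy measure in case of noisy observations. SFB 823 Discussion Paper 16/2013.
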